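# The Optimal Rate of Computational Uncertainty in Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The combined variance of a computation-aware Gaussian process (IterGP) equals the squared worst-case error of its posterior mean. This identity leaves open how small the error can be made with $i$ matrix-vector products. We answer this question, including the leading constant, for kernel matrices whose eigenvalues decay like $\lambda_j\propto j^{-a}$, $a>1$. The minimax ratio of computational to mathematical uncertainty is

$$(c_a+o(1))\,\frac{\lambda_i}{\sigma^2},\qquad c_a=\left(\frac{\sqrt\pi\,\Gamma(1+1/a)}{\Gamma(1/2+1/a)}\right)^{a}\in(2,4).$$

We prove that (i) a block Krylov policy comes arbitrarily close to this value without eigenvalue gaps or logarithmic factors, (ii) no adaptive randomized policy improves on it, and (iii) conjugate gradient actions attain it when the leading eigenvalues are mildly separated.

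## 1 Introduction

When a Gaussian process (GP) posterior is too expensive to compute, part of the prediction error comes from the approximation. Wenger et al. [1] introduced IterGP to account for this part. IterGP multiplies the kernel matrix with $i$ vectors, called *actions*, and returns a variance that is the sum of a *mathematical* and a *computational* term. Their main theorem identifies the sum and the computational term with worst-case errors of the posterior mean.

That theorem does not say how large these errors are. The accompanying convergence rates concern the mean at the observed labels, while the variance is only guaranteed to become exact after $n$ steps. A user with a fixed budget therefore cannot tell how much computational uncertainty is unavoidable, or whether a different method would leave less.

Leading eigenvectors would be ideal actions, but finding them also costs matrix-vector products. We show that under polynomial decay, $i$ products are worth asymptotically exactly $\theta_a i$ eigenvectors, where

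$$\theta_a=\frac{\Gamma(1/2+1/a)}{\sqrt\pi\,\Gamma(1+1/a)},\qquad c_a=\theta_a^{-a}.$$

For $a=2$ this gives $\theta_a=2/\pi$ and $c_a=\pi^2/4$.

**Contribution.** We strengthen the worst-case theorem of [1] in three steps. We first express the worst-case computational error, both pointwise and in norm, through a single matrix norm (Theorem 1). We then extend tightness of the combined uncertainty from the IterGP mean to all methods based on the same products (Proposition 1). Our main result determines the smallest attainable error, with matching upper and lower bounds (Theorem 2). It yields an explicit budget for random designs (Corollary 1).

## 2 Computation-Aware Inference Under a Budget

**Gaussian Processes.** Consider a centred GP prior with kernel $k$ and reproducing kernel Hilbert space (RKHS) $\mathcal H_k$. The data are $n$ distinct inputs $X$ with labels $y$, and the noise variance is $\sigma^2>0$. Write $K=k(X,X)$ and $\hat K=K+\sigma^2I$. The eigenvalues of $K$ are $\lambda_1\ge\lambda_2\ge\cdots$, with $\lambda_j=0$ for $j>n$.

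**The Combined Posterior.** Let $\mathcal S$ be the span of the actions $s_1,\dots,s_i$, where $i<n$, and let $S$ be a basis matrix of $\mathcal S$. IterGP returns

$$\mu_i=k(\cdot,X)C_iy,\qquad k_i=k-k(\cdot,X)C_ik(X,\cdot),\qquad C_i=S(S^\top\hat KS)^{-1}S^\top .$$

Replacing $C_i$ by $\hat K^{-1}$ gives the mathematical posterior $(\mu_*,k_*)$. The computational uncertainty is $k_i^{\rm comp}=k_i-k_*$.

Let $\|g\|_\sigma$ denote the RKHS norm for $k^\sigma(x,x')=k(x,x')+\sigma^2 1_{\{x=x'\}}$. A superscript $g$ means that the labels are replaced by $g(X)$ while the actions stay fixed. Theorem 2 of [1] states that for $x\notin X$,

$$\sup_{\|g\|_\sigma\le1}|g(x)-\mu_i^g(x)|^2=k_i(x,x)+\sigma^2,\qquad \sup_{\|g\|_\sigma\le1}|\mu_*^g(x)-\mu_i^g(x)|^2=k_i^{\rm comp}(x,x).\tag{1}$$

**Relative Computational Uncertainty.** We measure these errors against the uncertainty that remains after unlimited computation. Let $\varepsilon_i$ be the smallest $\varepsilon\ge0$ for which $\varepsilon k_*-k_i^{\rm comp}$ is a positive semidefinite kernel. In particular,

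$$k_*(x,x)\le k_i(x,x)\le(1+\varepsilon_i)\,k_*(x,x)\quad\text{for all }x .$$

**Policies.** A *policy* chooses $s_j$ as a measurable function of $Ks_1,\dots,Ks_{j-1}$, the data, $\sigma$ and a random seed. It has no other access to the kernel, and its remaining computation is unrestricted. The following policy does not use the labels.

> **Algorithm 1: Two-stage block Krylov actions**
>
> **Input:** budget $i$, integers $p\ge4$ and $q\ge3$.
>
> 1. Set $b=\lfloor(1-3/p)i/q\rfloor$ and $m=\lfloor i/p^2\rfloor$.
> 2. Draw independent standard Gaussian matrices $\Omega\in\mathbb R^{n\times b}$ and $\Omega'\in\mathbb R^{n\times2m}$.
> 3. Take the columns of $\Omega,K\Omega,\dots,K^{q-1}\Omega$ as actions. Let $P$ be the orthogonal projector onto the orthogonal complement of their span.
> 4. Add the columns of $(PKP)^lP\Omega'$, $l=0,\dots,p$, as actions.
>
> **Output:** the combined posterior for these actions.

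The first stage removes all but a small fraction of the large eigenvalues. The second stage removes those that remain.

### 2.1 Connection to Other Policies

IterGP-CG uses residuals as actions, so that $\mathcal S=\operatorname{span}\{y,Ky,\dots,K^{i-1}y\}$ [1]. The table summarizes our results under polynomial decay.

| Actions | Asymptotic value of $\sigma^2\varepsilon_i/\lambda_i$ | Reference |
|---|---|---|
| Leading eigenvectors, supplied for free | $1$ | Theorem 1 |
| Algorithm 1 | at most $c_a+\delta$, for any fixed $\delta>0$ | Theorem 2(a) |
| Any policy, in the worst case | at least $c_a$ | Theorem 2(b) |
| IterGP-CG, under condition (4) | at most $c_a$ | Theorem 2(c) |

### 2.2 The Cost of the Policy

Algorithm 1 takes $bq+2m(p+1)\le i$ actions. One product per action suffices both to generate the actions and to form $C_i$. The products fall into $p+q+1$ batches, a number that does not grow with $n$ or $i$. The cost is $O(n^2i)$ time and $O(ni)$ memory. We assume exact arithmetic throughout.

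### 2.3 Related Work

The closest analysis of IterGP is by Stankewitz and Szabó [2], who prove minimax contraction rates for CG and Lanczos actions. They assume a random design and simple population eigenvalues, and for polynomial decay their iteration count carries an extra logarithmic factor. Our conclusion is of a different kind: a uniform multiplicative comparison of covariances, together with a lower bound over policies. Other extensions of IterGP address model selection [3] and calibration [4]. Optimality of leading eigenspaces is known in linear inverse problems [5]. Xun [6] studies standardized errors of variational GPs when the subspace can be chosen at no cost.

Once Theorem 1 is available, the *order* $\lambda_i/\sigma^2$ follows from randomized range finding [7]. Our contribution is the exact asymptotic value. Randomized Krylov bounds for low-rank approximation [8, 9, 10] lose constant or logarithmic factors. Potential theory describes which eigenvalues single-vector Krylov methods find [11, 12], and Theorem 2(c) adapts that viewpoint to IterGP. Theorem 2(a) needs a further argument because it allows repeated eigenvalues.

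Our lower bound starts from an idea of Braverman et al. [13]: after adaptive queries to a Wishart matrix, the unexplored Schur complement is again Wishart. See [14, 15] for recent lower bounds in this query model. We replace this distributional identity by a stochastic inequality valid for a family of ensembles (Proposition S2). The hard ensembles are built from mixtures of arcsine laws, a representation that we take from Buyarov and Rakhmanov [16].

## 3 Theoretical Analysis

The analysis has two aims:

(a) to *characterize the worst-case errors* for given actions (Theorem 1, Proposition 1), and

(b) to *minimize them over all policies* (Theorem 2).

### 3.1 Worst-Case Errors for Arbitrary Actions

Define the norm $\|f\|_*^2=\|f\|_{\mathcal H_k}^2+\sigma^{-2}\|f(X)\|^2$ and the Nyström error

$$e(K,\mathcal S)=\max_{\|z\|\le1}\ \min_{s\in\mathcal S}\ (z-s)^\top K(z-s).$$

**Theorem 1 (Relative Uncertainty as a Worst-Case Error).** *For every kernel and all actions,*

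$$\varepsilon_i=\sup_{\|g\|_\sigma\le1}\|\mu_*^g-\mu_i^g\|_*^2=\frac{\|\hat K-\hat KC_i\hat K\|}{\sigma^2}-1,\tag{2}$$

*and*

$$\max\{\lambda_{i+1},\,e(K,\mathcal S)\}\ \le\ \sigma^2\varepsilon_i\ \le\max_{z\perp\mathcal S,\ \|z\|=1}z^\top Kz.\tag{3}$$

*Moreover, $|\mu_*^g(x)-\mu_i^g(x)|\le\sqrt{\varepsilon_ik_*(x,x)}\,\|g\|_\sigma$ for every $x$, including the training inputs.*

*Proof.* See Section S1.

Thus $\varepsilon_i$ controls both (1) and the RKHS error. Unlike the constant in Theorem 1 of [1], it does not involve $1/\lambda_{\min}(K)$.

The identities (1) concern one linear estimator with frozen actions. The next result shows that no other use of the same products gives a smaller guarantee of this form.

**Proposition 1 (Tightness Among All Methods).** *Fix $x\notin X$. Consider a deterministic method that reads $y$, $\sigma$, $k(x,x)$ and $k(X,x)$, makes adaptive queries $Ks_1,\dots,Ks_i$, and returns numbers $\hat\mu$ and $\hat e$. Suppose that for every kernel and every $g\in\mathcal H_{k^\sigma}$, its output on $y=g(X)$ satisfies $|g(x)-\hat\mu|\le\hat e\,\|g\|_\sigma$. Then*

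$$\hat e^{\,2}\ge k_i(x,x)+\sigma^2,$$

*where $k_i$ is formed from the same queries.*

*Proof.* See Section S1.

### 3.2 The Optimal Rate of Convergence

We consider sequences of regression problems with budgets $i\to\infty$. The size $n$, the kernel, the data and $\sigma$ may all vary along the sequence. A sequence belongs to $\mathcal W(a,A)$ if $\lambda_i>0$ and

$$\text{(W1)}\quad\frac{\lambda_{\lceil ui\rceil}}{\lambda_i}\to u^{-a}\ \text{ for every }u>0,\qquad\quad\text{(W2)}\quad\sum_{j>i}\lambda_j\le A\,i\lambda_i\ \text{ for large }i .$$

These conditions allow multiplicities of size $o(i)$. They place no upper bound on $n$ or on the condition number.

**Theorem 2 (Minimax Computational Uncertainty).** *Let $a>1$, $A>1/(a-1)$ and $\delta\in(0,1)$.*

*(a) There are $p$ and $q$, depending only on $a,A,\delta$, such that on every sequence in $\mathcal W(a,A)$, with probability tending to one, Algorithm 1 satisfies*

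$$\boxed{\ \varepsilon_i\le(c_a+\delta)\,\lambda_i/\sigma^2 .\ }$$

*(b) Fix any sequence of policies, sizes with $n/i\to\infty$, labels, noise levels and scales $\ell_i>0$. There are kernels and inputs forming a sequence in $\mathcal W(a,A)$ with $\lambda_i/\ell_i\to1$ such that, with probability tending to one,*

$$\boxed{\ \varepsilon_i\ge(c_a-\delta)\,\lambda_i/\sigma^2 .\ }$$

*For these kernels, $\varepsilon_i=k_i^{\rm comp}(x,x)/k_*(x,x)$ at some test input $x\notin X$.*

*(c) Let $u_j$ be the unit eigenvectors of $K$. Assume (W1) and*

$$\lim_{\eta\downarrow0}\limsup_{i\to\infty}\max_{l\le i}\frac1i\sum_{\substack{j\le i\\0<|j-l|\le\eta i}}\log_+\frac{\lambda_j}{|\lambda_j-\lambda_l|}=0,\qquad\min_{j\le i}|u_j^\top y|\ge e^{-o(i)}\|y\|>0.\tag{4}$$

*Then IterGP-CG satisfies $\limsup\sigma^2\varepsilon_i/\lambda_i\le c_a$.*

*Proof.* See Section S2 for (a) and (c), and Section S3 for (b).

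The first condition in (4) holds if $\lambda_j/\lambda_{j+1}\ge1+c/i$ for all $j<i$ and some fixed $c>0$, since each summand is then at most $\log(1+i/(c|j-l|))$. By Proposition 1, the lower bound in (b) also applies to the error bounds reported by any method of the kind considered there, provided it chooses its products before receiving the test input.

If $\xi$ has the arcsine law on $[0,1]$, then $\theta_a=\mathbb E\,\xi^{1/a}$. By Lyapunov's inequality, $c_a$ increases from $2$ to $4$ as $a$ ranges over $(1,\infty)$.

### 3.3 Pointwise Bounds for Random Designs

**Corollary 1 (A Sufficient Budget).** *Let the inputs be i.i.d. from an atomless distribution. Suppose $k$ has a pointwise Mercer expansion with eigenvalues $\tau_j\sim Lj^{-a}$, $a>1$, and eigenfunctions satisfying*

$$\sup_x\sum_j\frac{\tau_j\,\phi_j(x)^2}{\tau_j+\tau}=O(\tau^{-1/a})\quad\text{as }\tau\downarrow0.\tag{5}$$

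*Fix $\sigma,\epsilon,\delta>0$. For suitable fixed $p,q$, Algorithm 1 with*

$$i=\left\lceil\frac{1+\delta}{\theta_a}\Big(\frac{Ln}{\epsilon\sigma^2}\Big)^{1/a}\right\rceil$$

*achieves $\varepsilon_i\le\epsilon$ with probability tending to one as $n\to\infty$.*

*On this event, suppose $y$ equals $h(X)$ plus independent $\mathcal N(0,\sigma^2I)$ noise, with $h\in\mathcal H_k$. Then for each $x$ and $\beta\in(0,1)$, with probability at least $1-\beta$ over the noise,*

$$|h(x)-\mu_i(x)|^2\le(1+\epsilon)\big(\|h\|_{\mathcal H_k}^2+2\log(2/\beta)\big)\,k_*(x,x).$$

*Proof.* See Section S4.

Uniformly bounded eigenfunctions imply (5). An example is the Matérn kernel of smoothness $\nu_0$ on the $d$-dimensional torus with uniform inputs, where $a=1+2\nu_0/d$. Every $\nu_0>0$ is allowed.

## 4 Conclusion

Under polynomial spectral decay, the best possible relative computational uncertainty after $i$ products is asymptotically $c_a\lambda_i/\sigma^2$. A policy that ignores the labels comes arbitrarily close to this value in a bounded number of passes, and further adaptivity cannot lower it. The result is asymptotic, and the lower bound is a minimax statement about matrix-vector access. Methods that exploit individual kernel entries or a known kernel formula lie outside its scope.

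---

# Supplementary Material

Throughout, $\gamma=1/a$ and $\theta=\theta_a$. The measure $\nu$ on $(0,\infty)$ is defined by $\nu((x,\infty))=x^{-\gamma}$.

The arcsine law $\pi_I$ on an interval $I=[x_0,x_1]$ has density $\pi^{-1}((x-x_0)(x_1-x))^{-1/2}$. We use the classical formula [17]

$$\int\log|x-x'|\,d\pi_I(x')=\log(|I|/4)+\psi_I(x).\tag{S1}$$

Here $\psi_I\ge0$ is the Green function of $\mathbb C\setminus I$ with pole at infinity. It vanishes on $I$, and $\psi_I'(x)=((x-x_0)(x-x_1))^{-1/2}$ for $x>x_1$.

## S1 Worst-Case Errors

**Proof of Theorem 1.** Let $\Phi f=f(X)$ on $\mathcal H_k$, so that $\Phi\Phi^*=K$. Since

$$(I+\sigma^{-2}\Phi^*\Phi)^{-1}=I-\Phi^*\hat K^{-1}\Phi,$$

the reproducing kernel for $\|\cdot\|_*$ is $k_*$.

The matrix $\Pi=I-\hat K^{1/2}C_i\hat K^{1/2}$ is an orthogonal projector of rank at least $n-i$. Define $Ez=\Phi^*\hat K^{-1/2}\Pi z$, a map from $\mathbb R^n$ into $(\mathcal H_k,\|\cdot\|_*)$.

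For a finite linear combination $\ell$ of point evaluations, $k_i^{\rm comp}(\ell,\ell)=\|\ell\circ E\|^2$, while $k_*(\ell,\ell)$ is the squared dual norm of $\ell$. Such functionals are dense in the dual, so $\varepsilon_i=\|E\|^2$.

We also have $\mu_*^g-\mu_i^g=E\hat K^{-1/2}g(X)$. As $g$ ranges over $\|g\|_\sigma\le1$, the vector $\hat K^{-1/2}g(X)$ fills the unit ball. This proves the first equality in (2). The pointwise bound follows by the reproducing property.

Next,

$$\|Ez\|_*^2=z^\top\Pi\hat K^{-1/2}(K+\sigma^{-2}K^2)\hat K^{-1/2}\Pi z=\sigma^{-2}z^\top\Pi K\Pi z.$$

Hence $\sigma^2\varepsilon_i=\|\Pi K\Pi\|$, which is at least $\lambda_{i+1}$ by the Courant–Fischer theorem. It also follows that

$$\sigma^2(1+\varepsilon_i)=\|\Pi\hat K\Pi\|=\|\hat K^{1/2}\Pi\hat K^{1/2}\|=\|\hat K-\hat KC_i\hat K\|.$$

The last matrix vanishes on $\mathcal S$. For a unit vector $z\perp\mathcal S$, its quadratic form equals

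$$\min_{s\in\mathcal S}(z-s)^\top\hat K(z-s)=\sigma^2+\min_{s\in\mathcal S}\big\{(z-s)^\top K(z-s)+\sigma^2\|s\|^2\big\}.$$

Taking $s=0$ gives the upper bound in (3). Dropping $\sigma^2\|s\|^2$ gives the remaining lower bound. ∎

**Proof of Proposition 1.** Let $S_\perp$ be an orthonormal basis matrix of $\mathcal S^\perp$. Add to $k$ the kernel that equals $\tau S_\perp S_\perp^\top$ on $X\times X$ and is zero elsewhere, where $\tau>0$. Call the sum $\tilde k$. By induction over the queries, the method has the same run on $(\tilde k,y)$ as on $(k,y)$.

In $\mathcal H_{\tilde k^\sigma}$, choose $g_0$ with $g_0(X)=y$, and let

$$g_1=\tilde k^\sigma(\cdot,x)-\tilde k^\sigma(\cdot,X)(\hat K+\tau S_\perp S_\perp^\top)^{-1}k(X,x).$$

Then $g_1(X)=0$ and $g_1(x)=\|g_1\|^2=\tilde k_*(x,x)+\sigma^2$. Apply the guarantee to $g_0+cg_1$ and let $c\to\infty$. This gives $\hat e^{\,2}\ge\tilde k_*(x,x)+\sigma^2$. By block inversion, $(\hat K+\tau S_\perp S_\perp^\top)^{-1}\to C_i$ as $\tau\to\infty$, so $\tilde k_*(x,x)\to k_i(x,x)$. ∎

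## S2 Upper Bounds

By (3), it suffices to bound $z^\top Kz$ for unit vectors $z\perp\mathcal S$. The action spaces are unchanged when $K$ is rescaled, so we normalize $\lambda_i=1$. We work in an eigenbasis of $K$.

Condition (W1) gives $i^{-1}\#\{j:\lambda_j>x\}\to x^{-\gamma}$. Consequently,

$$\frac1i\sum_{\lambda_j>x}f(\lambda_j)\to\int_x^\infty f\,d\nu\tag{S2}$$

for each $x>0$, uniformly over bounded equicontinuous families of functions on $[x,\infty]$.

### S2.1 Polynomial Estimates

Fix $t>1$ and put $\Delta=t^{-\gamma}/\theta$. For $x,x'>t$ define

$$v(x)=\sqrt{1-t/x},\qquad\alpha=\frac{1-v}{1+v},\qquad\psi=-\log\alpha=\psi_{[0,t]},$$

$$G(x,x')=\log\frac{1-\alpha(x)\alpha(x')}{|\alpha(x)-\alpha(x')|}=\log\frac{v(x)+v(x')}{|v(x)-v(x')|}.$$

The function $G$ is the Green function of the complement of $[0,t]$.

**Lemma S1 (Two Integrals).** *For every $x>t$,*

$$\int_t^\infty\frac{d\nu}{v}=\Delta,\qquad\int_t^\infty G(x,x')\,d\nu(x')\le\Delta\,\psi(x).$$

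*Proof.* Since $\mathbb E\,\xi^\gamma=\theta$ for $\xi\sim\pi_{[0,1]}$, comparing tails shows that $\nu=\theta^{-1}\int\pi_{[0,\beta]}\,d\nu(\beta)$. For $\beta>t$,

$$\int_t^\beta\frac{d\pi_{[0,\beta]}}v=\frac1\pi\int_t^\beta\frac{dx}{\sqrt{(x-t)(\beta-x)}}=1,\qquad\int_t^\beta G(x,\cdot)\,d\pi_{[0,\beta]}=\psi(x)-\psi_{[0,\beta]}(x)\le\psi(x).$$

To see the second identity, extend both sides to complex $x$. By (S1) they have the same distributional Laplacian off $[0,t]$. Their difference is therefore harmonic there. It is bounded and has zero boundary values, so it vanishes. Integrating over $\beta>t$ proves the lemma. ∎

Let $T_l$ be the Chebyshev polynomials and put $w(x)=\big(2T_l(2x/t-1)\big)_{l=1}^D$. Then $\|w(x)\|^2\le4D$ on $[0,t]$, and $w_l=\alpha^l+\alpha^{-l}$ on $(t,\infty)$. For an index set $I$ of eigenvalues above $t$, write $\alpha_j=\alpha(\lambda_j)$ and

$$W_I=\big[w(\lambda_j)^\top w(\lambda_{j'})\big]_{j,j'\in I},\qquad\mathcal C_I=\left[\frac{(\alpha_j\alpha_{j'})^{-D}}{1-\alpha_j\alpha_{j'}}\right]_{j,j'\in I}.$$

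Cauchy's determinant formula gives the following, where double sums run over ordered pairs:

$$\det\mathcal C_I=\exp\Big(2D\sum_{j\in I}\psi(\lambda_j)-\sum_{j\ne j'\in I}G(\lambda_j,\lambda_{j'})\Big)\prod_{j\in I}(1-\alpha_j^2)^{-1}.\tag{S3}$$

**Lemma S2 (Comparison of Gram Matrices).** *We always have $W_I\preceq2\mathcal C_I$. For each $t_1>t$ and $\eta\in(0,1)$ there is $D_0$ with the following property. If $D\ge D_0$, $\min_{j\in I}\lambda_j\ge t_1$ and $\sum_{j\in I}1/v(\lambda_j)\le(1-\eta)D$, then $W_I\succeq\frac12\mathcal C_I$.*

*Proof.* For $z\in\mathbb R^I$, define $F(l)=\sum_jz_j\alpha_j^l$ on $\mathbb Z$ and let $F_+=F\,1_{\{l\ge-D\}}$. Then

$$z^\top\mathcal C_Iz=\|F_+\|^2,\qquad z^\top W_Iz=\sum_{l=1}^D\big(F(l)+F(-l)\big)^2,$$

which proves the first claim.

For the second, consider the Blaschke product

$$B(\zeta)=\prod_{j\in I}\frac{\zeta-\alpha_j}{1-\alpha_j\zeta}=\sum_{h\ge0}B_h\zeta^h.$$

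For small $\rho>0$, the modulus of the $j$th factor on $|\zeta|=e^\rho$ is at most $(e^\rho-\alpha_j)/(1-\alpha_je^\rho)$. The logarithm of this bound is $\rho/v(\lambda_j)+O(\rho^2)$, uniformly for $\lambda_j\ge t_1$. Fix $\rho$ so small that it is at most $(1+\eta)\rho/v(\lambda_j)$. Cauchy's estimate gives, for large $D$,

$$\sum_{h>D}|B_h|\le\frac{e^{-\rho\eta^2D}}{e^\rho-1}\le\frac14 .$$

Since $|B|=1$ on the unit circle, $(Uf)(l)=\sum_hB_hf(l+h)$ defines a unitary operator on $\ell^2(\mathbb Z)$. Since $B(\alpha_j)=0$, the sequence $UF_+$ vanishes for $l\ge-D$. In the inversion formula

$$F_+(l)=\sum_hB_h\,(UF_+)(l-h),$$

only $h>D$ therefore contributes when $l\ge0$. Hence $\|F\,1_{\{l\ge0\}}\|\le\frac14\|F_+\|$. By the triangle inequality,

$$z^\top W_Iz\ge\big(\sqrt{15/16}-\tfrac14\big)^2\|F_+\|^2\ge\tfrac12\|F_+\|^2.\qquad∎$$

### S2.2 Analysis of Algorithm 1

**Proposition S1 (First Stage).** *Fix $p\ge4$, put $\kappa=1-3/p$, and suppose $\Delta<\kappa$. If $q$ is large enough in terms of $a,A,p,t$, then $\lambda_{m+1}(PKP)\le t+1/p$ with probability tending to one.*

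*Proof.* Write $\Delta/\kappa=1-2\eta$ and $D=q-2$. Constants $C$ may depend on $a,A,p,t$, but not on $q$ or $i$. We first take $q$ large and then let $i\to\infty$, so that $b/i\to\kappa/q$.

*Step 1: Bins.* Choose $t<t_1<t_2$ so that $(t,\infty)\setminus[t_1,t_2]$ has $\nu$-mass at most $1/(4p^2)$. Cut $[t_1,t_2]$ into $\lfloor q\,\nu([t_1,t_2])/\kappa\rfloor+1$ intervals of equal mass. This mass is below $\kappa/q$, so each interval eventually contains at most $b$ eigenvalues.

Remove from the upper end of each interval a piece of length $D^{-2}$ in the coordinate $\log v$. The total mass removed is at most $C/D$. We call the remaining intervals *bins*.

Let $J$ index the eigenvalues in the bins, $T$ those in $[0,t]$, and $O$ the others. Then $r:=|J|\le i$ and $|O|\le i/(2p^2)$. If $I\subset J$ has at most one index per bin, then monotonicity of $v$ and Lemma S1 give

$$\sum_{j\in I}\frac1{v(\lambda_j)}\le\frac{q\Delta}\kappa+C\le(1-\eta)D.\tag{S4}$$

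*Step 2: A regularized energy.* With $u=|\log v(x)-\log v(x')|$, we have $G=\log\coth(u/2)$. Define

$$\tilde G=\log\coth\frac{u+D^{-3}}2=2\sum_{l\ge1\text{ odd}}\frac{e^{-l(u+D^{-3})}}l.$$

As a sum of Laplace kernels, $\tilde G$ is positive semidefinite. It is continuous, and $0\le\tilde G\le\min\{G,C\log D\}$. The derivative of $\log\coth(u/2)$ is $-1/\sinh u$, so $G\le\tilde G+1/D$ for points in different bins. By (S2) and Lemma S1,

$$\frac1b\sum_{j'\in J}\tilde G(\lambda_j,\lambda_{j'})\le(1-\eta)D\,\psi(\lambda_j)\quad\text{for all }j\in J.\tag{S5}$$

Set

$$\mathcal E(I)=\sum_{j,j'\in I}\tilde G(\lambda_j,\lambda_{j'}),\qquad\Psi=2D\sum_{j\in J}\psi(\lambda_j)-\frac{\mathcal E(J)}b,\qquad c=\eta\,\psi(t_1).$$

*Step 3: Expected determinants.* Let $\omega_j\in\mathbb R^b$ be the rows of $\Omega$. Let $H$ be the Gram matrix of the vectors $\omega_j\otimes w(\lambda_j)$, $j\in J$. A principal minor $\det H_I$ is the squared norm of the exterior product of the vectors indexed by $I$. Expanding each $\omega_j$ in coordinates produces orthonormal Gaussian monomials, so

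$$\mathbb E\det H_I=\sum_{\chi:I\to\{1,\dots,b\}}\ \prod_{l=1}^b\det W_{\chi^{-1}(l)}.\tag{S6}$$

We first bound this sum from above. For any $\chi$, positive semidefiniteness of $\tilde G$ gives $\sum_l\mathcal E(\chi^{-1}(l))\ge\mathcal E(I)/b$. The diagonal terms on the left sum to at most $Ci\log D$. Nonnegativity of $\tilde G$ gives

$$\mathcal E(I)\ge\mathcal E(J)-2\sum_{j\in J\setminus I}\ \sum_{j'\in J}\tilde G(\lambda_j,\lambda_{j'}).$$

Combining these facts with $W\preceq2\mathcal C$, (S3) and (S5), we obtain

$$\mathbb E\det H_I\le b^{|I|}\exp\big(\Psi-2cD(r-|I|)+Ci\log D\big).\tag{S7}$$

For a lower bound, take $I=J$ in (S6) and keep only the maps $\chi$ that are injective on each bin. There are at least $(b/e)^r$ such maps. By (S4), the lower bound of Lemma S2 applies to each of their fibres.

For a uniformly random such map, indices in different bins receive the same value with probability $1/b$. The mean of $\sum_{j\ne j',\,\chi(j)=\chi(j')}G(\lambda_j,\lambda_{j'})$ is therefore at most

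$$\frac{\mathcal E(J)+r^2/D}b\le\frac{\mathcal E(J)}b+Ci.$$

Jensen's inequality and (S3) yield $\mathbb E\det H\ge b^re^{\Psi-Ci}$.

Put $\tau=be^{2cD}$. Expanding in principal minors and applying (S7) now gives

$$\mathbb E\det(H+\tau\,\mathrm{Id})=\sum_{I\subset J}\tau^{r-|I|}\,\mathbb E\det H_I\le e^{Ci\log D}\,\mathbb E\det H.\tag{S8}$$

*Step 4: Few eigenvalues of $H$ are small.* Reveal the rows $\omega_j$, $j\in J$, one at a time. Let $M_0,\dots,M_r$ be the successive conditional expectations of $\det H$. Given the earlier rows, $M_l$ is a positive semidefinite quadratic form in the new row. Thus $M_l/M_{l-1}$ is conditionally a convex combination of $\chi_1^2$ variables.

By convexity, the conditional mean of $(M_l/M_{l-1})^{-1/4}$ is at most $\mathbb E(\chi_1^2)^{-1/4}<2$. Hence

$$\mathbb E\big[(\det H/\mathbb E\det H)^{-1/4}\big]\le2^r.$$

Apply Markov's inequality to this bound and to (S8). With probability at least $1-2e^{-i}$,

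$$\frac{\det(H+\tau\,\mathrm{Id})}{\det H}\le e^{Ci\log D}.$$

Each eigenvalue of $H$ below $be^{cD}$ contributes a factor of at least $e^{cD}$ to this ratio, and every other eigenvalue contributes at least one. There are therefore at most $Ci\log D/D$ such eigenvalues.

*Step 5: Conclusion.* Let $Y$ have rows $\lambda_j\,\omega_j\otimes w(\lambda_j)$, $j\le n$, and let $Y_T$ consist of the rows in $T$. The columns of $Y$ lie in the span of the first-stage actions, because the polynomials involved have degree at most $q-1$.

By (W2), $\sum_{j\in T}\lambda_j^2\le(t^2+At)i$. Since $\|Y_T\|_F^2$ is a weighted sum of independent $\chi_b^2$ variables, Chebyshev's inequality gives $\|Y_T\|_F^2\le CDbi$ with probability tending to one. Then at most $i/D$ squared singular values of $Y_T$ exceed $CD^2b$.

On the range of $P$, impose three groups of linear conditions:

- $z_O=0$;
- $(\lambda_jz_j)_{j\in J}$ is orthogonal to the eigenvectors of $H$ with eigenvalue below $be^{cD}$;
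- $z_T$ is orthogonal to the left singular vectors of $Y_T$ whose squared singular value exceeds $CD^2b$.

For large $q$ there are at most $m$ conditions in total. A unit vector satisfying them has $Y^\top z=0$, so

$$be^{cD}\sum_{j\in J}\lambda_j^2z_j^2\le\|Y_T^\top z_T\|^2\le CD^2b.$$

It follows that $z^\top Kz\le t+CD^2e^{-cD}\le t+1/p$. The Courant–Fischer theorem completes the proof. ∎

The second stage uses a standard range-finding argument [7].

**Lemma S3 (Second Stage).** *Let $K_1\succeq0$ be fixed. With probability at least $1-2e^{-m/50}$, every unit vector $z$ orthogonal to the columns of $K_1^p\Omega'$ satisfies*

$$(z^\top K_1z)^p\le10\,\lambda_{m+1}(K_1)^p+5\Big(\frac1m\sum_{j>m}\lambda_j(K_1)^{2p}\Big)^{1/2}.$$

*Proof.* Diagonalize $K_1^p=\operatorname{diag}(\Lambda_1,\Lambda_2)$, where $\Lambda_1$ holds the $m$ largest eigenvalues. Split $z$ and the rows of $\Omega'$ accordingly. Orthogonality means $\Omega_1^\top\Lambda_1z_1=-\Omega_2^\top\Lambda_2z_2$.

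The Gaussian bounds in [18] and [7, Prop. 10.1] state that

$$\mathbb E\,\sigma_{\min}(\Omega_1^\top)\ge\sqrt{2m}-\sqrt m,\qquad\mathbb E\|\Omega_2^\top\Lambda_2\|\le\|\Lambda_2\|_F+\sqrt{2m}\,\|\Lambda_2\|.$$

Gaussian concentration at deviation $\sqrt m/5$ gives, with the stated probability,

$$\sigma_{\min}(\Omega_1^\top)\ge\sqrt m/5,\qquad\|\Omega_2^\top\Lambda_2\|\le\|\Lambda_2\|_F+1.7\sqrt m\,\|\Lambda_2\|.$$

Hence $\|K_1^pz\|\le10\|\Lambda_2\|+5\|\Lambda_2\|_F/\sqrt m$. Finally, $(z^\top K_1z)^p\le z^\top K_1^pz\le\|K_1^pz\|$ by Jensen's inequality. ∎

**Proof of Theorem 2(a).** Take $t=(1+1/p)\,c_a\kappa^{-a}$, so that $\Delta<\kappa$. Put $t'=t+1/p$ and $K_1=PKP$. By Proposition S1 and interlacing, with probability tending to one, $\lambda_j(K_1)\le\min\{t',\lambda_j\}$ for all $j>m$. Condition (W2) then gives

$$\sum_{j>m}\lambda_j(K_1)^{2p}\le(1+A)\,i\,t'^{\,2p}.$$

A unit vector $z\perp\mathcal S$ satisfies $z^\top Kz=z^\top K_1z$. Applying Lemma S3 conditionally on $\Omega$, we obtain

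$$z^\top Kz\le t'\big(10+6p\sqrt{1+A}\big)^{1/p}.$$

The right side tends to $c_a$ as $p\to\infty$. Choose $p$ so that it is at most $c_a+\delta$, and then choose $q$ by Proposition S1. ∎

### S2.3 Conjugate Gradient Actions

**Proof of Theorem 2(c).** Fix $t_2>t>c_a$. Write $\Delta=1-3\eta$ and $D=\lceil(1-\eta)i\rceil$. For a value $t_1\in(t,t_2)$ to be chosen below, put

$$J=\{j:\lambda_j>t_1\},\qquad O=\{j:t<\lambda_j\le t_1\}.$$

For large $i$ we have $J\subset\{1,\dots,i\}$. By (S2) and Lemma S1, the lower bound of Lemma S2 applies to $J$.

We claim that for large $i$ and every $l$ with $\lambda_l>t_2$,

$$\sum_{j\in J\setminus\{l\}}G(\lambda_l,\lambda_j)\le(1-2\eta)\,i\,\psi(\lambda_l).\tag{S9}$$

For fixed $M$, the function $\min\{G,M\}$ is continuous on $[t_1,\infty]^2$. By (S2) and Lemma S1, the terms with $G\le M$ therefore sum to at most $i(\Delta\psi(\lambda_l)+o(1))$, uniformly in $l$.

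A term with $G>M$ has $|v(\lambda_j)-v(\lambda_l)|<2e^{-M}$. The limiting distribution of the $v(\lambda_j)$ has no atoms. Given $\eta'>0$, such terms therefore satisfy $|j-l|\le\eta'i$ once $M$ and $i$ are large. Moreover,

$$G(x,x')=\log\frac{(v(x)+v(x'))^2\,xx'}{t\,|x-x'|}\le\psi(x)+\log\frac{x'}{|x-x'|}.$$

Since $\psi(\lambda_l)\ge\psi(t_2)>0$, condition (4) shows that these terms sum to at most $\frac12\eta\,i\,\psi(\lambda_l)$ when $\eta'$ is small. This proves (S9).

By Lemma S2, (S3) and (S9), the squared distance from $w(\lambda_l)$ to the span of the other $w(\lambda_j)$, $j\in J$, is

$$\min_{z_l=1}z^\top W_Jz\ge\frac12\,\frac{\det\mathcal C_J}{\det\mathcal C_{J\setminus\{l\}}}\ge\frac12\,e^{2\eta i\psi(t_2)}.$$

Let $d_l$ be the unit vector along the component of $w(\lambda_l)$ orthogonal to that span. Define the polynomial

$$f_l(x)=\frac xt\,d_l^\top w(x)\prod_{j\in O}\frac{x-\lambda_j}{t_1}.$$

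It vanishes at every $\lambda_j>t$ with $j\ne l$, and $|f_l|\le2\sqrt D$ on $[0,t]$.

Choosing $t_1$ close to $t$ makes $\lim|O|/i$ as small as we wish, while each factor $(\lambda_l-\lambda_j)/t_1$ stays bounded away from zero. We can thus ensure that $\deg f_l<i$ and $f_l(\lambda_l)\ge\lambda_le^{ci}$, for some $c>0$ independent of $l$ and $i$.

Now $f_l(K)y\in\mathcal S$. For a unit vector $z\perp\mathcal S$, this gives

$$|z_l|\,|y_l|\,\lambda_le^{ci}\le2\sqrt D\,\|y\|.$$

By (4), $\sum_{\lambda_l>t_2}\lambda_lz_l^2\to0$ uniformly in $z$. Hence $z^\top Kz\le t_2+o(1)$. Since $t_2>c_a$ was arbitrary, the claim follows. ∎

## S3 Lower Bound

### S3.1 Adaptive Queries to an Invariant Ensemble

For $V\in C^1([1,\infty))$ bounded below, let $\mathbb P_N^V$ be the law on symmetric $N\times N$ matrices with density proportional to $1_{\{K\succ I\}}e^{-\operatorname{tr}V(K)}$. We assume that it is normalizable in the dimensions used. Its ordered eigenvalues have density

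$$p_N(x)\propto\prod_{j<l}(x_j-x_l)_+\prod_j1_{\{x_j>1\}}e^{-V(x_j)}.$$

We use the continuous FKG inequality [19]. It states that if a density satisfies $p(x\vee x')\,p(x\wedge x')\ge p(x)\,p(x')$, then bounded coordinatewise nondecreasing functions are nonnegatively correlated. Each factor $(x_j-x_l)_+$ satisfies this condition, so $p_N$ does too.

**Proposition S2 (Comparison With a Smaller Ensemble).** *Assume that either (i) $w\mapsto V'(1/w)$ is concave on $(0,1)$, or (ii) $x\mapsto x^2V'(x)$ is concave on $(1,\infty)$. Then for every policy with $i<N$ actions and every $t$,*

$$\mathbb P_N^V\big(e(K,\mathcal S)>t\big)\ \ge\ \mathbb P_{N-i}^V\big(\lambda_{\max}>t\big).$$

*Proof.* Fix the seed. Orthonormalize the actions, replacing a linearly dependent action by a new direction. This can only decrease $e(K,\mathcal S)$.

*The conditional law.* Given the answers, the law of $K$ is its density restricted to the affine space of matrices consistent with them, and normalized. This follows by induction and Fubini's theorem: given the earlier answers, the next action is fixed and its answer is an affine function of $K$.

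Let $S_\perp$ be an orthonormal basis matrix of $\mathcal S^\perp$. The matrix $Q=KS(S^\top KS)^{-1}S^\top K$ is determined by the answers. The affine space consists of the matrices

$$K=Q+S_\perp RS_\perp^\top,\qquad R\text{ symmetric}.$$

Here $R$ is a Schur complement. For $K\succ0$ we have $\|R\|=e(K,\mathcal S)$ and $R^{-1}=S_\perp^\top K^{-1}S_\perp$.

*Two parametrizations.* In case (i), put $B=R$ and $F=S_\perp$. In case (ii), let $Z$ be an orthonormal basis matrix of $(K\mathcal S)^\perp$ and put

$$B=Z^\top KZ=(Z^\top S_\perp)R(Z^\top S_\perp)^\top,\qquad F=S_\perp(Z^\top S_\perp)^{-1}.$$

The inverse exists because positive definiteness implies $\mathcal S^\perp\cap K\mathcal S=\{0\}$. In both cases $F$ is determined by the answers, $K=Q+FBF^\top$, and $\|B\|\le\|R\|$.

Write $B=O\operatorname{diag}(x)O^\top$ with $O$ orthogonal. Regard $K$ as a function of $(x,O)$ and put $f_j=FOe_j$. We claim that wherever $K\succ I$,

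$$x_j>1\qquad\text{and}\qquad\frac{\partial}{\partial x_j}\operatorname{tr}V(K)=f_j^\top V'(K)f_j\le V'(x_j).\tag{S10}$$

In case (i), $f_j$ is a unit vector with $f_j^\top K^{-1}f_j=1/x_j$. Jensen's inequality for the spectral measure of $K^{-1}$ at $f_j$ gives the claim.

In case (ii), $z_j=ZOe_j$ is a unit vector with $z_j^\top Kz_j=x_j$. Since $QZ=0$ and $F^\top Z=I$, we also have $Kz_j=x_jf_j$. Jensen's inequality now gives

$$f_j^\top V'(K)f_j=x_j^{-2}\,z_j^\top K^2V'(K)z_j\le V'(x_j).$$

*Monotone likelihood ratio.* The map $R\mapsto B$ is linear and invertible. By Weyl's integration formula, the ordered eigenvalues of $B$ have conditional density proportional to $p_{N-i}(x)\,h(x)$, where

$$h(x)=\int1_{\{K(x,O)\succ I\}}\exp\Big(\sum_jV(x_j)-\operatorname{tr}V(K(x,O))\Big)\,dO.$$

Increasing $x_j$ adds a positive semidefinite matrix to $K$, so the indicator cannot decrease. By (S10), the exponent cannot decrease either. Thus $h$ is coordinatewise nondecreasing.

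Apply the FKG inequality to $\min\{h,M\}$ and $1_{\{x_1>t\}}$, and let $M\to\infty$. The conditional probability that $\|B\|>t$ is then at least $\mathbb P^V_{N-i}(\lambda_{\max}>t)$. Averaging over answers and seeds completes the proof. ∎

### S3.2 An Ensemble With Polynomial Decay

For $\tau\in[0,1)$ define

$$V_0(x)=\int_1^\infty\psi_{[1,\beta]}(x)\,d\nu(\beta),\qquad\varrho_\tau=\int_1^{\tau^{-a}}\pi_{[1,\beta]}\,d\nu(\beta).$$

The measure $\varrho_\tau$ has mass $1-\tau$. For $\tau>0$ its support is $[1,\tau^{-a}]$.

**Lemma S4 (Properties of the Ensemble).** *The function $V_0$ satisfies condition (i) of Proposition S2 if $a\ge2$, and condition (ii) if $1<a<2$. For $\tau\in(0,1)$ and $V=NV_0/(1-\tau)$, the empirical spectral measure under $\mathbb P_N^V$ converges weakly in probability to $\varrho_\tau/(1-\tau)$.*

*Proof.* Put $z=1-1/x$. Substituting $\beta=x(1-zu)$ and applying Euler's hypergeometric transformation gives

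$$
\begin{aligned}
xV_0'(x)&=x\int_1^x\frac{\gamma\beta^{-1-\gamma}\,d\beta}{\sqrt{(x-1)(x-\beta)}}=2\gamma x^{-\gamma}\,{}_2F_1\big(1+\gamma,\tfrac12;\tfrac32;z\big)\\
&=2\gamma\,{}_2F_1\big(\tfrac12-\gamma,1;\tfrac32;z\big)=2\gamma\sum_{l\ge0}d_lz^l,\qquad d_l=\frac{(1/2-\gamma)_l}{(3/2)_l},
\end{aligned}
$$

where $(\cdot)_l$ is the rising factorial. In particular $V_0\in C^1([1,\infty))$. Gauss's summation formula gives $xV_0'(x)\to1$, so $V_0(x)/\log x\to1$ as $x\to\infty$.

If $\gamma\le1/2$, the $d_l$ are nonnegative and nonincreasing. Hence

$$V_0'(1/w)=2\gamma\Big(1-\sum_{l\ge1}(d_{l-1}-d_l)(1-w)^l\Big)$$

is concave.

If $\gamma>1/2$, then $d_l<0$ for $l\ge1$, so $\varphi(w)=2\gamma\sum_ld_l(1-w)^l$ is concave. Its perspective $x\varphi(1/x)=x^2V_0'(x)$ is then concave as well.

For the last claim we use [20, Thm. 1.1]. Let $U$ be continuous on $[1,\infty)$ with $\liminf_{x\to\infty}U(x)/\log x>1$. That theorem states that the empirical spectral measure under $\mathbb P_N^{NU}$ converges to a compactly supported probability measure $\varrho$. This measure is characterized by the existence of a constant $C$ with

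$$\int\log|x-x'|\,d\varrho(x')-U(x)\le C\quad\text{on }[1,\infty),$$

with equality $\varrho$-almost everywhere.

Take $U=V_0/(1-\tau)$. By (S1),

$$\int\log|x-x'|\,d\varrho_\tau(x')-V_0(x)=\text{const}-\int_{\tau^{-a}}^\infty\psi_{[1,\beta]}(x)\,d\nu(\beta).$$

The constant is finite. The last integral is nonnegative and vanishes on $[1,\tau^{-a}]$. Hence $\varrho=\varrho_\tau/(1-\tau)$. ∎

### S3.3 Construction of the Hard Instances

**Proof of Theorem 2(b).** Fix an integer $M\ge2$ and set

$$L=M+1/M,\qquad x_M=(\theta L)^{-a},\qquad V=L\,i\,V_0.$$

Draw a matrix from $\mathbb P_{Mi}^V$, multiply it by $x_M$, and call the result $K'$.

*The error.* In dimension $(M-1)i$, Lemma S4 applies with $\tau=(1+1/M)/L$. The largest eigenvalue in that dimension is thus at least $\tau^{-a}-o_P(1)$, and $x_M\tau^{-a}=c_a(1+1/M)^{-a}$. By Proposition S2,

$$e(K',\mathcal S)\ge c_a(1+2/M)^{-a}\tag{S11}$$

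with probability tending to one, uniformly over policies.

*The spectrum.* In dimension $Mi$, Lemma S4 applies with $\tau_0=1/(ML)$. For $x>1$ and $\xi\sim\pi_{[0,1]}$,

$$\varrho_0((x,\infty))=\mathbb E\big[\xi^\gamma(x-1+\xi)^{-\gamma}\big]\in\big[\theta x^{-\gamma},\ \theta(x-1)^{-\gamma}\big].$$

The difference $\varrho_0-\varrho_{\tau_0}$ is a positive measure of mass $\tau_0$. Hence, for $x>x_M$, in probability,

$$\frac1i\#\{j:\lambda_j(K')>x\}\to L\,\varrho_{\tau_0}((x/x_M,\infty))\in\big[x^{-\gamma}-1/M,\ (x-x_M)^{-\gamma}\big].$$

The limit is continuous and strictly decreasing on the support, and all eigenvalues exceed the left endpoint $x_M$. The quantiles therefore converge uniformly for $j/i\in[1/M,M]$. With probability tending to one,

$$(j/i+2/M)^{-a}\le\lambda_j(K')\le(j/i)^{-a}+2x_M\quad\text{for }i/M\le j\le Mi.\tag{S12}$$

*Passing to the limit.* Let $M=M_i\to\infty$ so slowly that $M_ii\le n$ and the failure probabilities in (S11) and (S12) still tend to zero. Define the $n\times n$ matrix $K=\ell_i(K'\oplus0)$.

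A policy for $K$ induces a policy for $K'$ by restricting each action to its first $Mi$ coordinates. Their Nyström errors differ exactly by the factor $\ell_i$.

Any sequence of matrices satisfying (S12) has $\lambda_i/\ell_i\to1$ and obeys (W1). It also obeys (W2), because $a>1$ implies

$$\frac1{i\ell_i}\sum_{j>i}\lambda_j\le\frac1{a-1}+2Mx_M\to\frac1{a-1}<A.$$

By averaging, we can choose deterministic matrices $K'$ that satisfy (S12) and for which (S11) holds with probability tending to one over the seed alone. Inequality (3) now gives the asserted bound on $\varepsilon_i$.

Finally, take $k(x,x')=x^\top Kx'$ on $\mathbb R^n$, with the standard basis vectors as training inputs. Both $k_*$ and $k_i^{\rm comp}$ are bilinear forms. The constant $\varepsilon_i$ is therefore attained by their ratio at some $x$ with $k_*(x,x)>0$. Rescaling $x$ ensures $x\notin X$. ∎

## S4 Random Designs

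**Proof of Corollary 1.** Let $\varphi(x)=(\sqrt{\tau_j}\,\phi_j(x))_j$ and $T=\operatorname{diag}(\tau_j)$. Put $\zeta_l=(T+I/n)^{-1/2}\varphi(x_l)$. By (5), $\|\zeta_l\|^2\le u$ for some $u\asymp n^{1/a}$. For large $n$ we also have $\frac12\le\|\mathbb E\,\zeta_1\zeta_1^\top\|\le1$.

Under these two bounds, the intrinsic-dimension Bernstein inequality [21, Thm. 7.3.1] gives, for fixed $\eta\in(0,1)$ and large $n/u$,

$$\mathbb P\Big(\Big\|\frac1n\sum_l\zeta_l\zeta_l^\top-\mathbb E\,\zeta_1\zeta_1^\top\Big\|>\eta\Big)\le16u\exp\Big(-\frac{3n\eta^2}{8u}\Big)\to0.$$

The bound is dimension-free, so it passes from finite truncations to $\ell^2$.

The matrix $K$ has the same nonzero eigenvalues as $\sum_l\varphi(x_l)\varphi(x_l)^\top$. Consequently,

$$\lambda_j+1=(1+o_P(1))(n\tau_j+1)\quad\text{uniformly in }j.$$

For $j\asymp i$ we have $n\tau_j\asymp1$. Thus (W1) holds in probability, and $c_a\lambda_i/\sigma^2\to(1+\delta)^{-a}\epsilon<\epsilon$.

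Condition (5) with $\tau=\tau_i$ also gives

$$\sum_{j>i}\lambda_j\le\sum_{l\le n}\sum_{j>i}\tau_j\phi_j(x_l)^2\le2n\tau_i\sup_x\sum_j\frac{\tau_j\phi_j(x)^2}{\tau_j+\tau_i}=O(i\,n\tau_i).$$

Hence (W2) holds with a deterministic constant and probability tending to one. Every subsequence has a further subsequence along which these statements hold almost surely. Applying Theorem 2(a) conditionally on the inputs proves the first claim.

For the second claim, put $w=C_ik(X,x)$ and $f=k(\cdot,x)-k(\cdot,X)w$. Since $C_i\hat KC_i=C_i$,

$$\|f\|_{\mathcal H_k}^2+\sigma^2\|w\|^2=k_i(x,x),\qquad h(x)-\mu_i(x)=\langle h,f\rangle_{\mathcal H_k}-w^\top(y-h(X)).$$

The actions are independent of the noise. With probability at least $1-\beta$, the last term is therefore at most $\sigma\|w\|\sqrt{2\log(2/\beta)}$ in absolute value. The Cauchy–Schwarz inequality and $k_i(x,x)\le(1+\epsilon)k_*(x,x)$ complete the proof. ∎
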